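# The minimaxity threshold of column-wise double shrinkage priors for a normal mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an $n\times p$ normal mean matrix, $n\ge p+2$, under the Frobenius loss. The prior is the singular value shrinkage prior multiplied by the power $-\gamma$ of each column norm. This factor is known to reduce the risk in large samples, most of all at $\gamma=p-1$, but minimaxity has been proved only for $\gamma\le 2p-n$. We show that minimaxity can fail, and we find the threshold in high dimensions. Let $\gamma=p-1$, $p\to\infty$ and $n/p\to\lambda$. If $\lambda$ lies strictly between two explicit constants $\lambda_1\approx1.338$ and $\lambda_2\approx4.665$, the maximum risk eventually exceeds that of the maximum likelihood estimator by a constant factor. If $\lambda\notin[\lambda_1,\lambda_2]$, the estimator is eventually exactly minimax. For large $p$, every $0<\gamma\le0.93p$ gives a minimax estimator for every $n$, and $0.93$ cannot be replaced by $0.95$. We also determine which common exponents give admissible estimators, and we treat Bayesian prediction.

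## 1 Introduction

Let $Y\sim \mathrm N_{n,p}(M,I_n,N^{-1}I_p)$ be the average of $N$ independent observations of an unknown matrix $M\in\mathbb R^{n\times p}$ in standard normal noise, where $p\ge2$ and $n\ge p+2$. An estimator $\hat M$ is evaluated by the Frobenius loss $\|\hat M-M\|_{\rm F}^2$. The maximum likelihood estimator $Y$ is minimax, with constant risk $np/N$.

Efron and Morris (1972) improved on $Y$ by an estimator that shrinks its singular values. Matsuda and Komaki (2015) obtained a minimax generalized Bayes estimator with similar behavior from the superharmonic prior $\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2}$. Matsuda, Komaki and Strawderman (2023), cited below as MKS, proved that this estimator is inadmissible and proposed double shrinkage priors. With a common exponent $\gamma$, their column-wise prior is
$$
\pi_\gamma(M)=\pi_{\rm SVS}(M)\prod_{i=1}^p\|M_i\|^{-\gamma},\tag{1}
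$$
where $M_i$ is the $i$-th column of $M$. Let $\hat M_\gamma$ be its generalized Bayes estimator.

By Theorem 4.1 of MKS, the extra factor changes the risk at a fixed $M$ of full rank by
$$
N^{-2}\gamma(\gamma-2p+2)\sum_i\|M_i\|^{-2}+o(N^{-2}).
$$
This is smallest at $\gamma=p-1$, a choice that also had the lowest risk in most of their simulation settings. Their Theorem 4.3 gives minimaxity for $\gamma\le2p-n$, where (1) is superharmonic. That range is empty when $n\ge2p$ and never contains $p-1$. They left admissibility open.

The minimax matrix priors of Matsuda and Strawderman (2022) and Li, Matsuda and Komaki (2024) are also superharmonic. Results that go beyond superharmonicity, such as those of Strawderman (1971), Fourdrinier, Strawderman and Wells (1998) and Maruyama and Matsuda (2024), concern spherically symmetric priors and do not cover (1).

In this paper, we determine how far the minimaxity theorem of MKS extends in high dimensions. Suppose that $p\to\infty$, $(n-p)/p\to\rho\in(0,\infty)$ and $\gamma/p\to g\in(0,1]$, with $\gamma\le p+1-1/n$. We give an explicit function $T(\rho,g)$ with two properties.

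- If $T(\rho,g)>2\rho+g$, the maximum risk of $\hat M_\gamma$ is eventually at least $(1+c)np/N$ for some $c>0$.
- If $T(\rho,g)<2\rho+g$, then $\hat M_\gamma$ is eventually exactly minimax.

For $\gamma=p-1$, the first case is the window $\lambda_1<\lim n/p<\lambda_2$, which includes $n=2p$, $3p$ and $4p$. The failure occurs at every sample size $N$. Its cause is that the two factors in (1) can together hold the estimate of a column near zero even when the squared norm of that column exceeds $n/N$.

We do not treat the boundary $T=2\rho+g$, and we do not compute the dimension from which these two statements hold. Our explicit sufficient condition for minimaxity (Theorem 4.1) and our admissibility criterion (Theorem 5.1) hold in all dimensions.

Section 2 derives exact risk formulas. Section 3 constructs matrices with excessive risk, and Section 4 proves the matching minimaxity results. Sections 5 and 6 deal with admissibility and prediction. Two integral estimates are deferred to the Appendix.

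## 2 Risk under column-wise shrinkage

Here, we express the risk of each column through a one-dimensional posterior distribution. Since (1) is homogeneous, the risk at sample size $N$ is $N^{-1}R(\sqrt NM)$, where $R$ is the risk for $N=1$. We therefore set $N=1$ until Section 6. Throughout, $0<\gamma<p+1$ and
$$
D=p+1,\qquad q=n-D,\qquad d=D-\gamma,\qquad \kappa=q+\gamma=n-d .
$$
We write $y_i$ and $\delta_i$ for the columns of $Y$ and $\hat M_\gamma$, and $R_i(M)=\mathrm E_M\|\delta_i-M_i\|^2$, so that $R=\sum_iR_i$.

The first lemma combines a formula of Blaschke–Petkantschin type with the standard scale mixture representation of a power prior.

**Lemma 2.1.** *Let $P$ be a uniformly distributed orthogonal projection of rank $D$ in $\mathbb R^n$. Let $t_1,\dots,t_p$ be independent $\mathrm{Beta}(d/2,\gamma/2)$ variables, independent of $P$. The marginal density $m(Y)$ under (1) is finite and proportional to*
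$$
e^{-\|Y\|_{\rm F}^2/2}\,\mathrm E\exp\Big(\frac12\sum_{i=1}^pt_i\|Py_i\|^2\Big).\tag{2}
$$
*Moreover, $\delta_i=\mathrm E[t_iPy_i\mid Y]$, where conditioning on $Y$ means reweighting the law of $(P,t_1,\dots,t_p)$ by the exponential in (2).*

*Proof.* For $\ell\ge p$, the map $M\mapsto\Sigma=M^\top M$ sends Lebesgue measure on $\mathbb R^{\ell\times p}$ to a multiple of $\det(\Sigma)^{(\ell-p-1)/2}\mathrm d\Sigma$ (Muirhead, 1982, Theorem 2.1.14). Compare $\pi_{\rm SVS}(M)\mathrm dM$ with the average over $P$ of Lebesgue measure on $(\operatorname{range}P)^p$. Both are sent to multiples of $\mathrm d\Sigma$. Both are also invariant under left multiplication by $O(n)$, for which $M^\top M$ is a maximal invariant. Hence they are proportional.

Next, use $\|\theta\|^{-\gamma}\propto\int_0^\infty a^{\gamma/2-1}e^{-a\|\theta\|^2/2}\mathrm da$ and put $t=1/(1+a)$. This gives
$$
\int_{\operatorname{range}P}e^{\theta^\top y-\|\theta\|^2/2}\|\theta\|^{-\gamma}\mathrm d\theta\propto\int_0^1t^{d/2-1}(1-t)^{\gamma/2-1}e^{t\|Py\|^2/2}\mathrm dt,
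$$
which proves (2). The formula for $\delta_i$ follows from $\hat M_\gamma=Y+\nabla\log m(Y)$. ∎

Fix $i$, and write $y=y_i$, $\theta=M_i$, $\delta=\delta_i$ and $r=\|y\|^2$. Let $\mu$ be the law of $P$ reweighted by $\prod_{j\ne i}\mathrm E_{t_j}e^{t_j\|Py_j\|^2/2}$. This probability measure does not depend on $y$. Define
$$
G(t)=\int e^{t\|Py\|^2/2}\mathrm d\mu,\qquad A(t)=\frac{2tG'(t)}{G(t)},\qquad s=\int\|Py\|^2\mathrm d\mu .
$$
Let $\langle\cdot\rangle$ denote expectation under the density on $(0,1)$ proportional to $t^{d/2-1}(1-t)^{\gamma/2-1}G(t)$. Lemma 2.1 gives $y^\top\delta=\langle A\rangle$.

**Lemma 2.2.** *For $0\le t\le1$, we have $\max(ts,\ tr-q)\le A(t)\le tr$.*

*Proof.* The upper bound follows from $\|Py\|^2\le r$. Convexity of $\log G$ gives $A(t)\ge ts$.

For the remaining bound, put $F(y)=\int e^{-\|(I-P)y\|^2/2}\mathrm d\mu$. As a function of $y$, this is proportional to the marginal density under (1) with the factor $\|M_i\|^{-\gamma}$ removed. Given the other columns, that prior is proportional to $\|Q\theta\|^{-q}$, where $Q$ projects onto their orthogonal complement. Since $Q$ has rank $q+2$, this is a superharmonic function of $\theta$. Convolution and mixing preserve superharmonicity, so
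$$
0\ge\Delta F(y)=\int\big(\|(I-P)y\|^2-q\big)e^{-\|(I-P)y\|^2/2}\mathrm d\mu .
$$
At the point $\sqrt t\,y$, this reads $tr-A(t)\le q$. ∎

**Lemma 2.3.** *For every $M$,*
$$
R_i(M)=d+\|\theta\|^2-\theta^\top\mathrm E_M\delta\ \le\ d+\|\theta\|^2.\tag{3}
$$
*Also, with $\psi=r-\langle A\rangle\in[0,r]$,*
$$
R_i(M)-n\le\mathrm E_MS,\qquad S=r-2\kappa-\frac{\langle A\rangle^2}r=2(\psi-\kappa)-\frac{\psi^2}r.\tag{4}
$$

*Proof.* Fix the other columns of $Y$. Then $\delta$ is the posterior mean under an even prior $\tilde\pi$ on $\mathbb R^n$ that is homogeneous of degree $d-n$. Therefore
$$
\int e^{a\xi^\top y-a^2\|\xi\|^2/2}\tilde\pi(\xi)\mathrm d\xi
$$
is proportional to $a^{-d}$ for $a>0$. Differentiating at $a=1$ shows that the posterior mean of $\|\xi\|^2$ is $d+y^\top\delta$. The divergence of $\delta$ is the trace of the posterior covariance, so
$$
\operatorname{div}\delta=d+y^\top\delta-\|\delta\|^2 .
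$$
Since $\|\delta\|\le\|y\|$, Stein's identity $\mathrm E(y-\theta)^\top\delta=\mathrm E\operatorname{div}\delta$ applies (Stein, 1981). It gives $\mathrm E\|\delta\|^2=d+\theta^\top\mathrm E\delta$, and hence the equality in (3).

The map $\delta$ is the gradient of an even convex function, so it is odd and monotone. For $z\sim\mathrm N_n(0,I_n)$,
$$
2\theta^\top\mathrm E\delta(z+\theta)=\mathrm E\,\theta^\top\{\delta(z+\theta)-\delta(z-\theta)\}\ge0 .
$$
This proves the inequality in (3). Finally,
$$
R_i=2d+\|\theta\|^2-\mathrm E\|\delta\|^2=n+\mathrm E(r-2\kappa-\|\delta\|^2),
$$
and $\|\delta\|^2\ge\langle A\rangle^2/r$ by the Cauchy–Schwarz inequality. ∎

## 3 Loss of minimaxity by column-wise shrinkage

Here, we show that the bound (3) can be nearly attained when $d+\|\theta\|^2>n$, for a positive fraction of the columns at once. Consider sequences $(n,p,\gamma)$ with
$$
n\to\infty,\qquad q/D\to\rho\in[0,\infty],\qquad\gamma/D\to g\in(0,1].\tag{5}
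$$
In this section $0<\rho<\infty$.

With the convention $0\log0=0$, put
$$
L(t)=(1-g)\log t+g\log(1-t)+t,\qquad f_a(x)=\sup_{0\le v<1}\{vx+a\log(1-v)\}.
$$
The function $L$ is maximized at $t_0=\sqrt{1-g}$. For $a>0$, $f_a(x)$ equals $0$ if $0\le x\le a$ and $x-a-a\log(x/a)$ if $x>a$. Also $f_0(x)=x$. Define
$$
T=T(\rho,g)=\inf_{0<t,v<1}\frac{L(t_0)-L(t)-\rho\log(1-v)}{tv}.\tag{6}
$$
It follows directly from these definitions that
$$
\max_{0\le t\le1}\{L(t)+f_\rho(xt)\}\ \begin{cases}=L(t_0),&0\le x\le T,\\ >L(t_0),&x>T.\end{cases}\tag{7}
$$
In the example below, $L$ is the normalized log posterior of $t$ in the absence of signal, and $f_\rho$ is the contribution of the signal. Thus $T$ marks the point at which the posterior starts to respond to the signal.

Let $e_1,\dots,e_n$ be the standard basis. For $1\le k<p$, we use the matrix with orthogonal columns
$$
M_{\sigma,K}=\big(\sigma\sqrt D\,e_1,\dots,\sigma\sqrt D\,e_k,\ Ke_{k+1},\dots,Ke_p\big).
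$$
Let $Q$ project onto the orthogonal complement of $e_{k+1},\dots,e_p$, which has dimension $\ell=q+k+1$. Let $P'$ be a uniformly distributed projection of rank $k+1$ within $\operatorname{range}Q$. Define
$$
F_Q(y_1,\dots,y_k)=\mathrm E\exp\Big(\frac12\sum_{i\le k}t_i\big\{\|(I-Q)y_i\|^2+\|P'y_i\|^2\big\}\Big),\qquad\delta_i^\infty=\nabla_{y_i}\log F_Q .
$$

**Lemma 3.1.** *Fix $n,p,\gamma,k$ and $\sigma$, and let $K\to\infty$. Then $\liminf R_j(M_{\sigma,K})\ge n$ for $j>k$. For $i\le k$,*
$$
R_i(M_{\sigma,K})\to R^\infty(\sigma):=d+\sigma^2D-\sigma\sqrt D\,e_1^\top\mathrm E\delta_1^\infty .
$$

*Proof.* Let $M'$ consist of the last $p-k$ columns of $M$, and let $Q(M')$ project onto their orthogonal complement. The determinant $\det(M^\top M)$ is the product of $\det(M'^\top M')$ and the Gram determinant of $Q(M')M_1,\dots,Q(M')M_k$. The power $-q/2$ of the latter is the singular value shrinkage prior for an $\ell\times k$ matrix.

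Integrating out the first $k$ columns as in Lemma 2.1 shows that the posterior density of $M'$ is proportional to
$$
F_{Q(M')}\,\varpi(M')\,e^{-\|M'-Y'\|_{\rm F}^2/2},\qquad\varpi(M')=\det(M'^\top M')^{-q/2}\prod_{j>k}\|M_j\|^{-\gamma}.
$$
For fixed $y_1,\dots,y_k$, both $F_Q\ge1$ and its gradient in these variables are bounded and continuous in $Q$. The function $\varpi$ is homogeneous, and it is locally integrable because $m$ is finite.

Fix the noise. Write $Y'=KE+Z'$ with $E=(e_{k+1},\dots,e_p)$, and substitute $M'=Y'+H$. Then
$$
K^{\kappa(p-k)}\varpi(M')=\varpi\big(E+(Z'+H)/K\big)\to1,
$$
boundedly on $\|H\|_{\rm F}\le K/4$, and $Q(M')\to Q$. The region $\|H\|_{\rm F}>K/4$ contributes an exponentially small amount, also after multiplication by $\|H\|_{\rm F}$, because the integral of $\varpi$ over a ball grows polynomially in the radius.

Hence $\delta_j-y_j\to0$ for $j>k$, and $\delta_i\to\delta_i^\infty$ for $i\le k$. Fatou's lemma gives the first claim. The second follows from (3), the bound $\|\delta_i\|\le\|y_i\|$, and symmetry among the first $k$ columns. ∎

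**Proposition 3.1.** *Assume (5) with $0<\rho<\infty$. Let $0<\sigma_1^2<T-\rho$ and $\eta>0$. There is $\varepsilon\in(0,1)$ such that, for every $\sigma\in(0,\sigma_1]$ and every sequence $k$ with $1\le k\le\varepsilon p$,*
$$
\liminf_{n\to\infty}R^\infty(\sigma)/D\ge1-g+\sigma^2-\eta .
$$

*Proof.* Since $Qe_1=e_1$, it suffices by Lemma 3.1 to make $\limsup\mathrm E\|Q\delta_1^\infty\|^2/D$ small.

Put $w_i=\|(I-Q)y_i\|^2\sim\chi^2_{p-k}$, and define
$$
\Xi=\sum_{i\le k}t_i\|P'y_i\|^2,\qquad J(a)=2\log\mathrm E\exp\Big(\frac12\sum_{i\le k}t_iw_i+\frac a2\,\Xi\Big),
$$
where the expectation is over $(P',t_1,\dots,t_k)$. The vector $Q\delta_i^\infty$ is the posterior mean of $t_iP'y_i$, and $J'(1)$ is the posterior mean of $\Xi$. Since $J$ is convex and nondecreasing, for every $b>1$ we have
$$
\sum_{i\le k}\|Q\delta_i^\infty\|^2\le J'(1)\le\frac{J(b)-J(0)}{b-1}.\tag{8}
$$

Choose $b>1$ with $b(\sigma_1^2+\rho)<T$. Let $V=(Qy_1,\dots,Qy_k)$. Its operator norm satisfies
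$$
\|V\|^2\le\sigma^2D+2\sigma\sqrt D\,\|Z_0\|+\|Z\|^2,
$$
where $Z$ is an $\ell\times k$ standard normal matrix and $Z_0$ is a $k\times k$ submatrix of it. The norm of an $a_1\times a_2$ standard normal matrix exceeds $\sqrt{a_1}+\sqrt{a_2}+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $\varepsilon<\min(1,\rho)$ so small that
$$
b\big\{\sigma_1^2+4\sigma_1\sqrt\varepsilon+(\sqrt{\rho+\varepsilon}+\sqrt\varepsilon)^2\big\}<T .
$$
Then the event $\mathcal E=\{b\|V\|^2\le TD\}$ has probability tending to one.

On $\mathcal E$, the matrix $U=V\operatorname{diag}(\sqrt{bt_i})$ satisfies $U^\top U\preceq\operatorname{diag}(t_iTD)$, and $b\,\Xi=\|P'U\|_{\rm F}^2$. Apply Lemma A.2 to the expectation over $P'$. The remaining integrals over $t_1,\dots,t_k$ then factorize. Replacing $w_i$ by $D$ in them changes the bound on $J(b)-J(0)$ by at most $|w_i-D|$. Thus
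$$
J(b)-J(0)\le k\ell\,\mathcal H\Big(\frac{k+1}\ell\Big)+\sum_{i\le k}|w_i-D|+k\Lambda,\tag{9}
$$
where $\mathcal H(u)=-u\log u-(1-u)\log(1-u)$ and
$$
\Lambda=2\log\frac{\mathrm E\,e^{\{t_1D+f_q(t_1TD)\}/2}}{\mathrm E\,e^{t_1D/2}}\ge0 .
$$

We claim that $\Lambda=o(D)$. For $\gamma\le p$, this follows from Lemma A.1 and (7) with $x=T$. Increasing $\gamma$ multiplies the density of $t_1$ by a decreasing function, and $f_q$ is nondecreasing. Hence $\Lambda$ is nonincreasing in $\gamma$, and the claim holds for $p<\gamma<p+1$ as well.

We have $\mathrm E|w_i-D|\le k+1+\sqrt{2p}$. Outside $\mathcal E$, the left side of (8) is at most $\|V\|_{\rm F}^2$, and $\mathrm E[\|V\|_{\rm F}^2;\mathcal E^c]=o(kD)$ by the Cauchy–Schwarz inequality. Also, $\ell\,\mathcal H((k+1)/\ell)$ is increasing in $k$. Therefore (8), (9) and symmetry give
$$
\limsup_{n\to\infty}\frac{\mathrm E\|Q\delta_1^\infty\|^2}D\le\frac1{b-1}\Big\{(\rho+\varepsilon)\mathcal H\Big(\frac\varepsilon{\rho+\varepsilon}\Big)+\varepsilon\Big\}.
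$$
For small $\varepsilon$, the right side is below $\eta^2/\sigma_1^2$. ∎

**Theorem 3.1.** *Assume (5) with $0<\rho<\infty$. If $T(\rho,g)>2\rho+g$, then*
$$
\liminf_{n\to\infty}\ \sup_M\frac{R(M)}{np}>1 .
$$
*In particular, $\hat M_\gamma$ fails to be minimax for all large $n$.*

*Proof.* Choose $\sigma$ and $\eta>0$ with $\rho+g+2\eta<\sigma^2<T-\rho$. Apply Proposition 3.1 with $\sigma_1=\sigma$ and $k=\lfloor\varepsilon p\rfloor$. Since $n/D\to1+\rho$, we have $R^\infty(\sigma)\ge n+\eta D$ for large $n$. Lemma 3.1 then gives $\sup_MR(M)\ge np+\eta kD$. Finally, $kD/(np)\to\varepsilon/(1+\rho)>0$. ∎

This is consistent with the large-sample dominance in MKS. At sample size $N$ the unfavorable matrix is $M_{\sigma,K}/\sqrt N$, whereas their expansion holds $M$ fixed.

When $k=1$, $R^\infty(\sigma)$ is a value of the risk of the generalized Bayes estimator for the prior $\|Q\theta\|^{-q}\|\theta\|^{-\gamma}$ on $\mathbb R^n$. This is the modified block-wise Stein prior that MKS (Appendix C) study following Brown and Zhao (2009), with one block of size $q+2$ and $p-1$ blocks of size one. Under the assumptions of Theorem 3.1, that estimator also fails to be minimax for large $n$.

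## 4 Minimaxity beyond superharmonicity

Here, we prove that the condition of Theorem 3.1 is sharp. We start with a sufficient condition that holds in every dimension.

**Theorem 4.1.** *If $0<\gamma<p-1$ and*
$$
2\gamma(p+1)(n-p-1)(n-2p+\gamma)\le(p-1-\gamma)^2(n-p-1+\gamma)^2,\tag{10}
$$
*then $R_i(M)\le n$ for all $i$ and $M$, so $\hat M_\gamma$ is minimax. In particular, this holds for every $n\ge p+2$ when $0<\gamma\le2p-\sqrt{(3p-1)(p+1)}$.*

*Proof.* We show that $S\le0$ in (4). This is clear for $r\le2\kappa$, so assume $r>2\kappa$.

Put $c=d-2>0$, $x=r(1-t)$ and $h=(c+A)/(tr)$. Lemma 2.2 gives $h\ge\min(1,c/q)$. Integrating the derivative of $t^{c/2}(1-t)^{\gamma/2+j}G(t)$ over $(0,1)$ for $j=0,1$ gives
$$
\langle xh\rangle=\gamma,\qquad\langle x^2h\rangle=(\gamma+2)\langle x\rangle.\tag{11}
$$
Hence $\psi-\kappa=\langle r-A-q-xh\rangle$. Use $A\ge tr-q$ when $tr\ge q$, and $A\ge0$ otherwise. In both cases,
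$$
r-A-q-xh\le(q-c)\frac{\bar x}{r-\bar x},\qquad\bar x=\min(x,r-q).
$$

If $q\le c$, then $\psi\le\kappa$, so $S\le0$. If $q>c$, then (11) gives $\langle x\rangle\le\gamma q/c$ and $\langle x^2\rangle\le\gamma(\gamma+2)q^2/c^2$. Since $\bar x/(r-\bar x)\le(x+x^2/q)/r$,
$$
\psi-\kappa\le\frac{(q-c)q\gamma D}{c^2r}\le\frac{\kappa^2}{2r},
$$
where the last step is (10). This implies $S\le0$, whether $\psi\le\kappa$ or $\psi>\kappa$.

For the last assertion, note that $q(q-c)\le\kappa^2$. Thus (10) holds whenever $2\gamma(p+1)\le(p-1-\gamma)^2$, which is the case in the stated range. ∎

The left side of (10) is nonpositive when $\gamma\le2p-n$, so Theorem 4.1 contains the result of MKS. It uses only $A(t)\ge(tr-q)_+$. To reach the threshold we also use $A(t)\ge ts$, and we first deal with large observations.

**Lemma 4.1.** *There is an absolute constant $C$ such that $r\ge C\{n+\log_+(1/d)\}$ implies*
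$$
\psi\le\kappa+\frac{5\gamma(q+2)/3+1}r.\tag{12}
$$
*If in addition $\kappa\ge100$, then $S\le-\kappa^2/(12r)$.*

*Proof.* Put $\beta=r-3(q+2)/2$. For $C\ge15$ we have $\beta\ge0.9r$. By Lemma 2.2, the logarithmic derivatives of $G(t)$ and of $t^{d/2-1}G(t)$ are at least $\beta/2$ on $[2/3,1]$. Conditionally on $t\ge2/3$, the variable $1-t$ is therefore stochastically smaller than a gamma variable with shape $\gamma/2$ and rate $\beta/2$. Its conditional mean is at most $\gamma/\beta$.

The unnormalized posterior mass of $(0,2/3)$ is at most $6G(2/3)/d$. That of $(5/6,11/12)$ is at least $12^{-1-n/2}G(5/6)$. For large $C$, it follows that
$$
\langle\mathbf 1_{t<2/3}\rangle\le72\,d^{-1}12^{n/2}e^{-\beta/12}\le r^{-2}.
$$
Thus $\psi\le q+r\langle1-t\rangle\le q+\gamma r/\beta+1/r$, which gives (12).

The expression $S$ is increasing in $\psi\in[0,r]$, so $S\le-\kappa^2/r$ if $\psi\le\kappa$. Otherwise, (12) and $\gamma q\le\kappa^2/4$ give $rS\le-\kappa^2/6+7\kappa+2\le-\kappa^2/12$. ∎

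Under (5), let $\bar q,\bar\gamma,\bar d,\bar D,\bar\kappa$ be the limits of $q,\gamma,d,D,\kappa$ divided by $n$. Put
$$
x_*=\begin{cases}0,&\rho=0,\\ \bar D\,T(\rho,g),&0<\rho<\infty,\\ 1,&\rho=\infty.\end{cases}
$$

**Proposition 4.1.** *Assume (5) and $d\ge1/n$, and let $\eta>0$. For all large $n$, we have $R_i(M)<n$ for every $i$ and $M$ with $\|M_i\|^2\ge(x_*-\bar q+\eta)n$.*

*Proof.* Suppose not. Along a subsequence there are matrices with $R_i\ge n$ for which $\bar q+\|\theta\|^2/n$ converges to some $x\in(x_*,\infty]$. We show that $\mathrm ES<0$ for large $n$, which contradicts (4).

First, let $x=\infty$. Note that $\kappa\to\infty$, because $\bar\kappa\ge g$. Lemma 4.1 gives $S\le2Cn$ everywhere. On the event $\|y-\theta\|\le\|\theta\|/2$, it gives $S\le-\kappa^2/(27\|\theta\|^2)$. The complement of this event has probability at most $2^{n/2}e^{-\|\theta\|^2/16}$. Hence $\mathrm ES<0$ for large $n$.

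Next, let $x<\infty$. Given the other columns, $s=y^\top\bar Py$ with $\bar P=\int P\,\mathrm d\mu$. This matrix satisfies $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P=D$. Thus $s$ has conditional mean at least $D$, and both $s$ and $r$ have conditional variance at most $2n+4\|\theta\|^2$. By Chebyshev's inequality, the event
$$
\mathcal E=\big\{s\ge D-n^{3/4},\ \big|r-n-\|\theta\|^2\big|\le n^{3/4}\big\}
$$
has probability tending to one. Since $S\le r$, we have $\mathrm E[S;\mathcal E^c]\le o(n)$.

Put $s_0=(D-n^{3/4})_+$, $r_0=n+\|\theta\|^2-n^{3/4}$ and
$$
G_0(t)=\exp\big[\{ts_0+f_q(t(r_0-s_0))\}/2\big].
$$
Then $2tG_0'/G_0=\max(ts_0,tr_0-q)$. By Lemma 2.2, $G/G_0$ is nondecreasing on the event $\mathcal E$. So $\langle t\rangle\ge\langle t\rangle_0$ there, where the subscript means that $G$ is replaced by $G_0$. By Lemma A.1, $\liminf\langle t\rangle_0\ge t_x$, where $t_x$ is the smallest maximizer on $[0,1]$ of
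$$
\Phi_x(t)=\bar d\log t+\bar\gamma\log(1-t)+\bar Dt+f_{\bar q}(xt).
$$

We claim that $xt_x>\bar q$.

- If $0<\rho<\infty$, then $\Phi_x(t)=\bar D\{L(t)+f_\rho(xt/\bar D)\}$, and the claim follows from (7).
- If $\rho=0$, then $t_x>0$, since either $\Phi_x(0)=-\infty$ or $\Phi_x'(0)=x>0$.
- If $\rho=\infty$, then $\Phi_x(t)=f_1(xt)$ with $x>1$, so $t_x=1$.

Put $\bar r=x+\bar D$ and $\bar\psi=\bar q+\bar r(1-t_x)<\bar r$. Since $\psi\le q+r\langle1-t\rangle$, we obtain, uniformly on $\mathcal E$,
$$
S/n\le\bar S+o(1),\qquad\bar S=2(\bar\psi-\bar\kappa)-\bar\psi^2/\bar r .
$$
It remains to show that $\bar S<0$. For $\rho=\infty$, we have $\bar S=-1/\bar r$.

For $\rho<\infty$, we have $\bar\gamma>0$, so $0<t_x<1$. Near $t_x$, up to an additive constant,
$$
\Phi_x(t)=-a\log t+\bar\gamma\log(1-t)+\bar rt,\qquad a=\bar q-\bar d .
$$
With $w=(1-t_x)/t_x$, the first- and second-order conditions for a maximum are
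$$
\bar r=\frac{(1+w)(aw+\bar\gamma)}w,\qquad aw^2\le\bar\gamma .
$$
Hence $\bar\psi=\bar\kappa+aw$ and $\bar S=2aw-\bar\psi^2/\bar r$. This is negative if $a\le0$, because $\bar\psi>0$. If $a>0$, then $\bar\psi\ge a(1+w)+\bar\gamma$, and
$$
\begin{aligned}
\bar r\bar S&\le2a(1+w)(aw+\bar\gamma)-\{a(1+w)+\bar\gamma\}^2\\
&=a^2w^2-a^2-\bar\gamma^2\le a\bar\gamma-a^2-\bar\gamma^2<0 .\qquad∎
\end{aligned}
$$

**Theorem 4.2.** *Assume (5) and $\gamma\le p+1-1/n$.*

*(i) Suppose that $\rho\in\{0,\infty\}$, or that $0<\rho<\infty$ and $T(\rho,g)<2\rho+g$. Then $\hat M_\gamma$ is minimax for all large $n$.*

*(ii) If $0<\rho<\infty$, the maximum risk of a column satisfies*
$$
\lim_{n\to\infty}\sup_M\frac{R_1(M)}n=1+\frac{\{T(\rho,g)-2\rho-g\}_+}{1+\rho}.
$$

*Proof.* By (3) and Proposition 4.1, for every $\eta>0$ and all large $n$,
$$
\max_i\sup_MR_i(M)\le\max\{n,\ d+(x_*-\bar q+\eta)n\}.
$$
In each case of (i) we have $\bar d+x_*-\bar q<1$, so for small $\eta$ the right side eventually equals $n$. The same inequality gives the upper bound in (ii). The lower bound follows from Lemma 3.1 and Proposition 3.1 with $\sigma^2\uparrow T-\rho$, together with the minimax bound $\sup_MR_1\ge n$. ∎

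We now evaluate the criterion. By (7), it is decided by
$$
\Phi(t)=L(t)+f_\rho((2\rho+g)t).
$$
This function equals $L$ up to $\tau=\rho/(2\rho+g)$. For $t>\tau$,
$$
t(1-t)\Phi'(t)=-(2\rho+g+1)t^2+(3\rho+g)t-(\rho+g-1).\tag{13}
$$
If $\max\Phi>L(t_0)$, then $T<2\rho+g$. If $\max_{[\tau,1]}\Phi<L(t_0)$, then by continuity the first case of (7) persists for some $x>2\rho+g$, so $T>2\rho+g$.

**Corollary 4.1.** *The function*
$$
h(\rho)=\begin{cases}1-\log2-\rho\log\big(1+\frac1{2\rho}\big),&0<\rho\le1,\\[2pt] \rho-\log(1+\rho)-\rho\log\frac{1+2\rho}{1+\rho},&\rho\ge1,\end{cases}
$$
*has exactly two zeros, $\rho_1\approx0.338$ and $\rho_2\approx3.665$. Put $\lambda_j=1+\rho_j$. Let $p\to\infty$, $n/p\to\lambda\in[1,\infty]$ and $\gamma/p\to1$ with $\gamma\le p+1-1/n$; for example, $\gamma=p-1$.*

*(i) If $\lambda_1<\lambda<\lambda_2$, then $\liminf\sup_MR(M)/(np)>1$.*

*(ii) If $\lambda\notin[\lambda_1,\lambda_2]$, then $\hat M_\gamma$ is minimax for all large $p$.*

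*Proof.* For $g=1$ we have $t_0=0$ and $L(t_0)=0$. The right side of (13) is $-(2t-1)\{(1+\rho)t-\rho\}$, and both of its roots exceed $\tau$. So $\Phi$ decreases except between these roots. Its value at the larger root is $h(\rho)$. Therefore $T>2\rho+1$ if $h(\rho)<0$, and $T<2\rho+1$ if $h(\rho)>0$.

On $(0,1]$, $h$ decreases strictly from $1-\log2>0$ to $1-\log3<0$. On $[1,\infty)$, it tends to infinity and is convex, since
$$
h''(\rho)=\frac{4\rho^2+\rho-1}{(1+\rho)^2(1+2\rho)^2}>0 .
$$
Now apply Theorems 3.1 and 4.2. ∎

For example, take $n=2p$ and $\gamma=p-1$. Then the failure of minimaxity reduces to $\log3>1$. Numerically $T(1,1)\approx3.35$, so the maximum risk of a column is asymptotically about $1.175\,n$.

**Corollary 4.2.** *There is $p_0$ such that $\hat M_\gamma$ is minimax for all $p\ge p_0$, $n\ge p+2$ and $0<\gamma\le0.93p$. For $n=3p$ and $\gamma=0.95p$, it fails to be minimax for all large $p$.*

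*Proof.* By passing to subsequences, it suffices to consider sequences with $p\to\infty$, $q/D\to\rho\in[0,\infty]$ and $\gamma/D\to g\in[0,0.93]$. Theorem 4.1 covers $g=0$. By Theorem 4.2, it remains to check that $T<2\rho+g$ for $0<\rho<\infty$ and $0<g\le0.93$.

If $g\le3/4$, take $t=t_0$ and let $v\to0$ in (6). This gives $T\le\rho/t_0\le2\rho$.

If $3/4\le g\le0.93$, take $t=\log2$ and $v=1/2$. This gives
$$
T-2\rho-g\le\frac2{\log2}\Big\{L(t_0)-L(\log2)-\frac{g\log2}2\Big\}.
$$
The expression in braces is convex in $g$, because $L(t_0)$ is a maximum of affine functions of $g$. It is below $-0.16$ at $g=3/4$ and below $-0.005$ at $g=0.93$. Hence it is negative throughout.

For $\rho=2$ and $g=0.95$, we have $t_0<\tau$ and $L(t_0)>-0.092$. The larger root of (13) is $(6.95+\sqrt{1.8925})/11.9$, and $\Phi<-0.095$ there. Thus $\max_{[\tau,1]}\Phi<L(t_0)$, and Theorem 3.1 applies. ∎

## 5 Admissibility

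Here, we answer the admissibility question of MKS for a common exponent. We use Brown's conditions in the form given in their Lemmas 2.1 and 3.2.

**Lemma 5.1** (Brown, 1971). *Consider a generalized Bayes estimator of a $\nu$-dimensional normal mean under the quadratic loss, with marginal density $m$. Let $\overline m(u)$ and $\underline m(u)$ be the averages of $m$ and $1/m$ over the sphere of radius $u$. The estimator is inadmissible if $\int_1^\infty u^{1-\nu}\underline m(u)\mathrm du<\infty$. It is admissible if $\nabla\log m$ is bounded and $\int_1^\infty u^{1-\nu}\overline m(u)^{-1}\mathrm du=\infty$.*

**Theorem 5.1.** *For $p\ge2$, $n\ge p+2$ and $0<\gamma<p+1$, the estimator $\hat M_\gamma$ is admissible if and only if $\gamma\ge p+1-2/p$.*

*Proof.* The stated condition is $pd\le2$.

For necessity, we follow the proof of Theorem 2.1 of MKS. Hadamard's inequality gives $\pi_\gamma(M)\ge\|M\|_{\rm F}^{-p\kappa}$, so $\underline m(u)=O(u^{p\kappa})$. The first integrand in Lemma 5.1 is then $O(u^{1-pd})$, which is integrable if $pd>2$.

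For sufficiency, note that the spherical average of $\pi_\gamma$ is a finite multiple of $\|M\|_{\rm F}^{-p\kappa}$. Spherical averaging commutes with Gaussian convolution, so $\overline m(u)=O(u^{-p\kappa})$. The second integral therefore diverges if $pd\le2$.

It remains to bound $\nabla\log m=\hat M_\gamma-Y$. By Lemma 2.1, each column satisfies $\delta=By$ for a symmetric matrix $B$ with $0\preceq B\preceq I$. Hence
$$
\|y-\delta\|^2\le y^\top(I-B)y=\psi,
$$
and $\psi$ is bounded uniformly in $Y$ by (12) and $\psi\le r$. ∎

Let $p\to\infty$ and $n/p\to\lambda$. If $\lambda\notin[\lambda_1,\lambda_2]$, then $\gamma=p+1-2/p$ eventually gives an admissible minimax estimator, by Corollary 4.1. If $\lambda_1<\lambda<\lambda_2$, then eventually no $\gamma\in(0,p+1)$ does so. Indeed, admissibility forces $g=1$, and Theorem 3.1 applies.

## 6 Bayesian prediction

Here, we transfer the minimaxity results to prediction. We observe $Y\sim\mathrm N_{n,p}(M,I_n,N^{-1}I_p)$ and estimate the density of an independent $\widetilde Y\sim\mathrm N_{n,p}(M,I_n,I_p)$ under the Kullback–Leibler loss. The Bayesian predictive density for the uniform prior has constant risk and is minimax.

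Let $\Delta_N(M)$ be the risk of the Bayesian predictive density $\hat p_\gamma$ for (1), minus this minimax risk. For a prior with finite marginal density, $\Delta_N(M)$ is $\frac12\int_N^{N+1}$ of the excess Frobenius risk over that of $Y$, taken as a function of the sample size (George, Liang and Xu, 2006; Brown, George and Xu, 2008). In our notation,
$$
\Delta_N(M)=\frac12\int_N^{N+1}\{R(\sqrt aM)-np\}\frac{\mathrm da}a.\tag{14}
$$

**Theorem 6.1.** *(i) If $\hat M_\gamma$ is minimax, then $\hat p_\gamma$ is minimax for every $N$.*

*(ii) Assume (5) with $0<\rho<\infty$, and fix $N$. If*
$$
T(\rho,g)-\rho>(\rho+g)(N+1)\log(1+1/N),\tag{15}
$$
*then $\hat p_\gamma$ fails to be minimax for all large $n$.*

*Proof.* Part (i) is immediate from (14).

For (ii), choose $\sigma$ and $\eta>0$ with
$$
(\rho+g+\eta)\log(1+1/N)<\sigma^2<\frac{T-\rho}{N+1}.
$$
Apply Proposition 3.1 with $\sigma_1^2=(N+1)\sigma^2$ and $k=\lfloor\varepsilon p\rfloor$. By (14), Lemma 3.1 and Fatou's lemma,
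$$
\sup_M\Delta_N(M)\ge\frac k2\int_N^{N+1}\{R^\infty(\sqrt a\,\sigma)-n\}\frac{\mathrm da}a .
$$
A second application of Fatou's lemma gives
$$
\liminf_{n\to\infty}\frac2{kD}\sup_M\Delta_N(M)\ge\int_N^{N+1}(a\sigma^2-\rho-g-\eta)\frac{\mathrm da}a>0 .\qquad∎
$$

Since $(N+1)\log(1+1/N)\to1$, condition (15) holds for all large $N$ whenever $T>2\rho+g$. The required $N$ depends only on $\rho$ and $g$.

## Appendix A Two integral estimates

**Lemma A.1.** *Assume (5) and $d\ge1/n$. Let $h_n$ converge uniformly on $[0,1]$ to a continuous function $h$. For $0<u\le1$,*
$$
\frac2n\log\int_0^ut^{d/2-1}(1-t)^{\gamma/2-1}e^{nh_n(t)/2}\mathrm dt\to\max_{0\le t\le u}\{\bar d\log t+\bar\gamma\log(1-t)+h(t)\},
$$
*where $\bar d=\lim d/n$ and $\bar\gamma=\lim\gamma/n$.*

*Proof.* For the lower bound, restrict the integral to a short closed interval inside $(0,u)$ on which the function in braces is close to its maximum.

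For the upper bound, fix $0<\varepsilon<1/2$ and take out the supremum of $\{t^d(1-t)^\gamma\}^{(1-\varepsilon)/2}e^{nh_n(t)/2}$. The remaining integral is at most
$$
B(\varepsilon d/2,\varepsilon\gamma/2)\le\frac4{\varepsilon d}+\frac4{\varepsilon\gamma}=O(n).
$$
The upper limit is therefore at most
$$
\max_{0\le t\le u}\big[(1-2\varepsilon)\{\bar d\log t+\bar\gamma\log(1-t)\}+h(t)\big].
$$
As $\varepsilon\downarrow0$, these upper semicontinuous functions decrease on a compact set, so their maxima converge to the stated value. ∎

**Lemma A.2.** *Let $q\ge k\ge1$ and $\ell=q+k+1$, and let $P'$ be a uniformly distributed projection of rank $k+1$ in $\mathbb R^\ell$. If $U\in\mathbb R^{\ell\times k}$ satisfies $U^\top U\preceq\operatorname{diag}(x_1,\dots,x_k)$, then*
$$
2\log\mathrm E\,e^{\|P'U\|_{\rm F}^2/2}\le k\ell\,\mathcal H\Big(\frac{k+1}\ell\Big)+\sum_{i=1}^kf_q(x_i).
$$

*Proof.* Write $U=O(U^\top U)^{1/2}$ with $O^\top O=I_k$. The matrix $B=O^\top(I-P')O$ has the matrix beta density
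$$
\frac{\Gamma_k(\ell/2)}{\Gamma_k(q/2)\Gamma_k((k+1)/2)}\det(B)^{(q-k-1)/2},\qquad0\prec B\prec I
$$
(Muirhead, 1982, Theorem 3.3.1).

Put $X=\operatorname{diag}(\max(x_i,q))$. Then $\|P'U\|_{\rm F}^2\le\operatorname{tr}\{X(I-B)\}$. Extend the integral to all $B\succ0$ and use
$$
\int_{B\succ0}\det(B)^{(q-k-1)/2}e^{-\operatorname{tr}(XB)/2}\mathrm dB=\Gamma_k(q/2)\det(X/2)^{-q/2}.
$$
With $\alpha=q/2$ and $a_j=(j+1)/2$, this gives
$$
\mathrm E\,e^{\|P'U\|_{\rm F}^2/2}\le e^{\sum_if_q(x_i)/2}\prod_{j=1}^k\frac{\Gamma(a_j+\alpha)}{\Gamma(a_j)}\Big(\frac e\alpha\Big)^\alpha .
$$
Since $(\log\Gamma)'(u)\le\log u$, the logarithm of the $j$-th factor is at most
$$
(a_j+\alpha)\log(a_j+\alpha)-a_j\log a_j-\alpha\log\alpha .
$$
This is increasing in $a_j$, and at $j=k$ it equals $(\ell/2)\mathcal H((k+1)/\ell)$. ∎

## References

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* **42**, 855–903.

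Brown, L. D., George, E. I. & Xu, X. (2008). Admissible predictive density estimation. *Annals of Statistics* **36**, 1156–1170.

Brown, L. D. & Zhao, L. H. (2009). Estimators for Gaussian models having a block-wise structure. *Statistica Sinica* **19**, 885–903.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. Amsterdam: North-Holland.

Efron, B. & Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59**, 335–347.

Fourdrinier, D., Strawderman, W. E. & Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Annals of Statistics* **26**, 660–671.

George, E. I., Liang, F. & Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics* **34**, 78–91.

Li, X., Matsuda, T. & Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.

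Maruyama, Y. & Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

Matsuda, T. & Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika* **102**, 843–854.

Matsuda, T., Komaki, F. & Strawderman, W. E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.

Matsuda, T. & Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* **109**, 503–519.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Annals of Mathematical Statistics* **42**, 385–388.
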